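# VARIATIONAL INEQUALITIES WITHOUT PROJECTIONS OR FIXED POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of Noor's existence and uniqueness theorem for the variational inequality defined by a coercive continuous bilinear form and a Lipschitz continuous antimonotone operator on a nonempty closed convex subset of a real Hilbert space. The proof consists of one estimate and one Cauchy sequence. It does not use projections, the Riesz representation theorem, a fixed point theorem or compactness.

The same estimate gives a geometrically convergent approximation of the solution.

---

Throughout, $H$ is a real Hilbert space with inner product $((\cdot,\cdot))$ and norm $\|\cdot\|$, and $M$ is a nonempty closed convex subset of $H$. We write $(f,v)$ for the value at $v\in H$ of a functional $f$ in the dual space $H'$, and $\|f\|$ for its norm. We fix a bilinear form $a$, not necessarily symmetric, and constants $\alpha,\beta>0$ with

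$$a(v,v)\ge\alpha\|v\|^2,\qquad |a(u,v)|\le\beta\|u\|\,\|v\|\qquad\text{for all }u,v\in H. \tag{1}$$

Lions and Stampacchia [11] solved Problem 1 below when the operator $A$ is constant. Noor [12, Theorem 1] extended their theorem and their method to nonlinear $A$. That method remains the standard one, and it is the simplest known to us. One represents functionals by vectors, constructs and characterizes the projection onto $M$, proves it non-expansive, and applies Banach's principle to a contraction built from it. These dependencies are set out in [4, Section 2.1]. Other proofs pass through finite-dimensional problems [2, 8] or an intersection theorem for convex sets [7].

The purpose of this note is to obtain the solution directly, as the limit of a minimizing sequence. The functional minimized is the regularized gap function of Auchmuty [1] and Fukushima [5]. Earlier uses of it are discussed in Remark 3.

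### PROBLEM 1

Given $A:M\to H'$, determine $u\in M$ satisfying

$$a(u,v-u)\ge(Au,v-u)\qquad\text{for all }v\in M. \tag{2}$$

### Definition

We call $A$ *antimonotone* when $(Au-Av,u-v)\le0$ for all $u,v\in M$. We call it *Lipschitz continuous* with constant $\gamma\ge 0$ when $\|Au-Av\|\le\gamma\|u-v\|$ for all $u,v\in M$.

### Theorem 1

*Suppose that $a$ satisfies (1), that $M$ is nonempty, closed and convex, and that $A$ is antimonotone and Lipschitz continuous. Then Problem 1 has exactly one solution.*

The statement in [12] also assumes $\gamma\le1$ and $\gamma<\alpha$. Neither restriction is needed here.

Multiplying $a$ and $A$ by $3/\alpha$ does not change (2), so from now on we take $\alpha=3$. Define $B:M\to H'$ by

$$(Bu,v)=a(u,v)-(Au,v)-2((u,v)).$$

With $L=\beta+\gamma+2$, the hypotheses give

$$(Bu-Bv,u-v)\ge\|u-v\|^2,\qquad\|Bu-Bv\|\le L\|u-v\|\qquad\text{for all }u,v\in M. \tag{3}$$

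For $u,v\in M$ put

$$h(u,v)=a(u,u-v)-(Au,u-v)-\|u-v\|^2,\qquad g(u)=\sup_{v\in M}h(u,v). \tag{4}$$

Then $0\le g(u)<\infty$, because $h(u,u)=0$ and $h(u,v)\le\frac14(\beta\|u\|+\|Au\|)^2$. Expanding the square in (4) gives

$$h(u,v)=(Bu,u-v)+\|u\|^2-\|v\|^2. \tag{5}$$

Only one lemma is required.

### Lemma 1

*The number $m=\inf_{u\in M}g(u)$ is zero.*

**Proof**

Let $t=1/(1+L^2)$. Given $u,v,z\in M$, put $w=u+t(v-u)\in M$ and $D=Bw-Bu$. Since $v-w=L^2(w-u)$, it follows from (3) that $(D,v-w)\ge L^2\|w-u\|^2\ge\|D\|^2$. Hence

$$(D,w-z)=(D,v-z)-(D,v-w)\le\|D\|\,\|v-z\|-\|D\|^2\le\tfrac12\|v-z\|^2.$$

Also $h(u,w)\ge t\,h(u,v)$, since $h(u,\cdot)$ is concave and vanishes at $u$. Using in turn (5), these two inequalities, and the parallelogram law, we obtain

$$
\begin{aligned}
h(w,z)&=h(u,z)-h(u,w)+(D,w-z)\\
&\le h(u,z)-t\,h(u,v)+\tfrac12\|v-z\|^2\\
&=2h\big(u,\tfrac{v+z}{2}\big)-(1+t)\,h(u,v).
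\end{aligned}
$$

The point $\frac{v+z}{2}$ lies in $M$, so taking the supremum over $z$ gives

$$m\le g(w)\le2g(u)-(1+t)\,h(u,v). \tag{6}$$

The infimum over $v$ of the right side is $(1-t)g(u)$. Thus $m\le(1-t)g(u)$ for every $u\in M$, and so $m\le(1-t)m$. Since $0\le m<\infty$, we have $m=0$. ∎

### Proof of Theorem 1

**(a) Uniqueness**

By (3) and (5), for all $u,v\in M$,

$$\|u-v\|^2\le(Bu-Bv,u-v)=h(u,v)+h(v,u)\le g(u)+g(v). \tag{7}$$

By (4), $g$ vanishes at every solution of (2). Hence any two solutions coincide.

**(b) Existence**

By Lemma 1 there are $u_n\in M$ with $g(u_n)\to0$. By (7) they form a Cauchy sequence, which has a limit $u\in M$. Since $B$ is continuous, $h(u,v)=\lim h(u_n,v)\le0$ for all $v\in M$. Replace $v$ by $u+s(v-u)$, where $0<s\le1$, and divide by $s$. By (4) this gives

$$a(u,u-v)-(Au,u-v)\le s\|u-v\|^2.$$

Letting $s\to0$ yields (2). ∎

### Remarks

**1.** Written out from the axioms of a Hilbert space, the contraction proof has six parts:

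- (i) existence of the projection onto $M$;
- (ii) its variational characterization;
- (iii) its non-expansiveness;
- (iv) the Riesz representation theorem;
- (v) the contraction estimate;
- (vi) Banach's principle.

Part (b) above has the same outline as (i) and (ii) alone: a minimizing sequence is Cauchy, and its limit is varied along a segment. Lemma 1 takes the place of (v). Parts (iii), (iv) and (vi) disappear, and completeness is used only once. This is possible because (6) holds for *every* $v\in M$. We never need the supremum defining $g$ to be attained, so there is no auxiliary problem to solve.

Indeed, the projection and representation theorems are special cases of what has been proved. Take $a(u,v)=((u,v))$. If $Au=((x,\cdot))$ for a fixed $x\in H$, the solution of (2) is the projection of $x$ onto $M$. If $M=H$ and $Au=f$ for a fixed $f\in H'$, the solution is the vector representing $f$.

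**2.** Antimonotonicity was used only for the first inequality in (3). If instead $A$ is any Lipschitz continuous operator with $\gamma<\alpha$, then (3) holds after $a$ and $A$ are multiplied by $3/(\alpha-\gamma)$, and the rest of the proof is unchanged. So, for Lipschitz continuous $A$, either antimonotonicity or the condition $\gamma<\alpha$ suffices by itself. These statements are already known from the theory of monotone operators [2, 8]. The contribution of this note is the proof.

**3.** The closest earlier work concerns numerical descent methods. Decreasing $g$ by moving from $u$ towards the maximizer of $h(u,\cdot)$ is Fukushima's idea [5], and that maximizer is given there by a projection. The method was developed by Zhu and Marcotte [15], by Larsson and Patriksson [10], who allow approximate maximizers, and in Hilbert space by Konnov, Kum and Lee [9]. Chen and Mazumdar [3] use a related one-step estimate for gap functions of the type (5).

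Bounds for the distance to the solution in terms of $g$ appear in [14]; see also [6, Chapter 10]. Bounding the distance between two points by the sum of their residuals, as in (7), is the device of Palais's proof of Banach's principle [13].

What is added here is the midpoint argument for (6), which presupposes neither a maximizer nor a solution, and its use to prove existence from first principles.

## Method of Approximation

We keep the normalization $\alpha=3$ and the notation $h$, $g$, $t$ introduced above.

### Theorem 2

*Under the hypotheses of Theorem 1, let $u$ solve (2). Starting from any $u_0\in M$, choose $v_n\in M$ with*

$$h(u_n,v_n)\ge\big(1-\tfrac t2\big)\,g(u_n),$$

*and put $u_{n+1}=u_n+t(v_n-u_n)$. Then, with $\theta=1-\frac12t(1-t)<1$,*

$$\|u_n-u\|^2\le g(u_n)\le\theta^n g(u_0)\qquad\text{for all }n\ge0.$$

**Proof**

If $g(u_n)>0$, a suitable $v_n$ exists by the definition of a supremum. Otherwise $v_n=u_n$ will do. By (6),

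$$g(u_{n+1})\le\Big(2-(1+t)\big(1-\tfrac t2\big)\Big)g(u_n)=\theta\,g(u_n),$$

which proves the second inequality. The first follows from (7), since $g(u)=0$. ∎
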